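\documentclass{article}
\usepackage[centering,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kp}{k_{\mathrm p}}
\newcommand{\ki}{k_{\mathrm i}}
\newcommand{\kd}{k_{\mathrm d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_{\tau}}
\DeclareMathOperator{\sech}{sech}

\title{\LARGE\bf The Exact Value of Derivative Action in Saddle-Point Dynamics\\ with Noisy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

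\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of nonconvex optimization under nonlinear equality constraints whose values are measured with noise of variance $\sigma^2$. With access to the primal gradient of the Lagrangian and to the noisy constraint values, the optimal number of queries for an $\eps$-stationary point is $\Theta(\eps^{-2}+\sigma^2\eps^{-7/2})$. The lower bound holds for every randomized algorithm, and so for PI control of the multipliers and for first-order augmented Lagrangian methods. The PID saddle-point flow uses one more signal, the product of the constraint Jacobian with the primal velocity. We show that a matrix-free implementation of this flow needs only $\Theta((1+\sigma^2)\eps^{-2})$ queries, which is again optimal. More generally, if this signal has relative error $\nu$, the complexity is $\Theta(\eps^{-2}+\alpha\sigma^2\eps^{-4})$, where $\alpha$ is the median of $\eps^2$, $\nu$ and $\eps^{1/2}$. It is attained with a derivative time of order $1/\alpha$. Derivative action thus gives a polynomial speed-up that no other use of the first-order saddle-point information can reproduce. The same gap occurs in bilevel optimization with a perfectly conditioned lower level.
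\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:op}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\quad h(x)=0,
\end{equation}
where $f\colon\R^n\to\R$ may be nonconvex, $h\colon\R^n\to\R^m$ may be nonlinear, and $h$ is available only through noisy measurements $\tilde h=h(x)+w$.

Let $J$ be the Jacobian of $h$. In the control-theoretic approach of~\cite{CFPR}, the system $\dot x=-\nabla f(x)-J(x)^\top\lambda$ is a plant and the multiplier $\lambda$ is its input. Centorrino, Hoteit, Balta and Lygeros~\cite{CHBL} close the loop with a PID controller. With noisy measurements their law reads
\begin{equation}\label{eq:pid}
\lambda=\xi+\kp\tilde h+\kd J(x)\dot x,\qquad \dot\xi=\ki\tilde h,
\end{equation}
and the closed loop is the \emph{PID saddle-point flow} (PID-SPF)
\begin{equation}\label{eq:spf}
\bigl(I+\kd J(x)^\top J(x)\bigr)\dot x=-\nabla f(x)-J(x)^\top(\xi+\kp\tilde h),\qquad \dot\xi=\ki\tilde h .
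\end{equation}
The proportional and integral terms reproduce the augmented Lagrangian method~\cite{CHBL,RL}, so the derivative term is what distinguishes~\eqref{eq:spf}. Its benefit has been unclear. The contraction rate proved in~\cite{CHBL} decreases with $\kd$, whereas a bilevel experiment in the same paper shows better accuracy under noise as $\kd$ grows. We prove that under noise the derivative term changes the exponent of the complexity, and we compute by how much.

\textit{Literature review:}
The analysis in~\cite{CHBL} covers strongly convex objectives with affine constraints. It leaves open nonconvex problems, discretization, uncertainty, and the role of the derivative term. The sequel~\cite{SPPID} raises the question of what derivative action offers over PI control. It proves local exponential stability for nonlinear constraints and identifies the limit $\kd\to\infty$. PID rules that differentiate the measured signal are used in reinforcement learning~\cite{SAA}.

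With exact constraint values and a uniformly full-rank Jacobian, an $\eps$-stationary point is reached in time $O(\eps^{-2})$ by feedback linearization~\cite{ZRSL}, and in $O(\eps^{-2})$ steps by linearized augmented Lagrangian methods~\cite{EN,LDWW}. For stochastic nonlinear constraints, \cite{AW} obtains $\tilde O(\eps^{-5})$ samples. This and other variance-reduced rates (see \cite[Table~1.1]{LDWW}) evaluate one noise sample at two points, which is impossible when every measurement carries fresh noise. Without that device, the standard bound for the related compositional and bilevel problems is $O(\eps^{-4})$~\cite{GRW,CSXY}. These stochastic results also allow noisy derivatives. We know of no earlier work that finds the exact cost of noise in the constraint values, or that separates algorithms using products $Jv$ from those using only products $J^\top\lambda$.

Several of our tools are borrowed. Combining a noisy signal with a more accurate derivative is complementary filtering~\cite{Higgins}, and Jacobian--vector corrections of this kind appear in~\cite{Rus,CSXY}. Increments are estimated by subdividing a step in~\cite{ACDFSS}, and by a randomly placed evaluation in~\cite{SRHQM}. Our merit function is Fletcher's~\cite{Fletcher}. The lower bound builds on the chains of hidden directions of~\cite{CDHS} and on the smooth selection of the last active coordinate in~\cite{ACDFSW}.

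\textit{Contributions:}
Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds in the accuracy $\eps$, the noise level $\sigma$, and the error $\nu$ of the derivative signal, with no logarithmic gap. For fixed $\sigma>0$, the optimal exponent is $7/2$ without derivative action and $2$ with it.

The upper bound is attained by a single-loop implementation of~\eqref{eq:pid} with constant gains and no linear solves. It uses $O(\eps^{-2})$ constraint measurements even when all derivatives carry unbiased noise. The lower bound comes from a chain whose links alternate between the objective and the constraints. Each constraint link hides a vector that one exact product $Jv$ reveals, but that products $J^\top\lambda$ reveal only one coordinate at a time.

Finally, we show that the plain Euler scheme used in~\cite{CHBL}, with a saturated integrator, already achieves the exponent $5/2$, and we apply the results to bilevel optimization.

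\section{Mathematical Preliminaries}
We write $\norm\cdot$ for the Euclidean norm and the induced operator norms. The Lagrangian of~\eqref{eq:op} is $\Lag(x,\lambda)=f(x)+\lambda^\top h(x)$, and $G:=JJ^\top$.

\paragraph{Stationarity} Where $G$ is invertible, the least-squares multiplier and the projected gradient are
\[
\bar\lambda:=-G^{-1}J\nabla f,\qquad g:=\nabla f+J^\top\bar\lambda .
\]
They satisfy $Jg=0$ and $\norm{g(x)}=\min_\lambda\norm{\nabla_x\Lag(x,\lambda)}\le\norm{\nabla f(x)}$.

\begin{definition}[$\eps$-stationary point]
A point $x$ is \emph{$\eps$-stationary} for~\eqref{eq:op} if $\norm{g(x)}\le\eps$ and $\norm{h(x)}\le\eps$.
\end{definition}

\paragraph{Constants} Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on the number $L$ below. They may change from line to line. They never depend on $n$ or $m$.

\section{Problem Formulation}
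All algorithms start at $x_0=0$. We fix $L\ge1$ and consider the following class, in all dimensions.

\begin{assumption}[Smoothness and constraint regularity]
The maps $f$ and $h$ are continuously differentiable, and
\begin{enumerate}[label=\textup{($A$\arabic*)},leftmargin=3em,itemsep=0pt]
\item\label{A1} $\nabla f$ and $J$ are $L$-Lipschitz, and $\norm{\nabla f}\le L$;
\item\label{A2} $L^{-1}I\preceq G(x)\preceq LI$ for all $x$;
\item\label{A3} $f(0)-\inf f\le L$ and $\norm{h(0)}\le L$.
\end{enumerate}
\end{assumption}

An algorithm learns about the problem through two kinds of queries.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A \emph{saddle query} at $(x,\lambda)$ returns $\nabla_x\Lag(x,\lambda)$ and a measurement $h(x)+w$. Given the past, $\E w=0$ and $\E\norm w^2\le\sigma^2$.
\item A \emph{derivative query} at $(x,v)$ returns $\hat J(x)v$. Here $\hat J$ is a measurable model of the Jacobian with $\norm{\hat J(x)-J(x)}\le\nu$ for all $x$.
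\end{enumerate}
The value $\nu=\infty$ means that derivative queries are unavailable. Zero-mean noise is needed because a constant offset cannot be distinguished from a change of $h$.

Saddle queries suffice to run PI control, and to run penalty and augmented Lagrangian methods with any first-order inner solver. They also suffice for PID rules that take differences of measurements. The term $J\dot x$ in~\eqref{eq:pid} is a derivative query.

\begin{definition}[Query complexity]
$Q(\eps,\sigma,\nu)$ is the least $Q$ for which some randomized algorithm makes at most $Q$ queries and returns an $\eps$-stationary point with probability at least $3/4$. This is required for every problem satisfying \ref{A1}--\ref{A3} and every admissible noise and model. The algorithm may know $L,\eps,\sigma,\nu$ and may process the answers in any way.
\end{definition}

\begin{center}
\fbox{\itshape How many queries does derivative action save, and how accurate must the derivative be?}
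\end{center}

We will use the following properties of $\Phi:=f+\bar\lambda^\top h$.

\begin{lem}[Merit function]\label{lem:merit}
Under \ref{A1}--\ref{A3}, $\bar\lambda$ is bounded by $C$ and is $C$-Lipschitz. For all $x,d\in\R^n$,
\[
\Phi(0)-C\bigl(1+\norm d^2+\norm{h(x)}^2\bigr)\le\Phi(x+d)\le\Phi(x)+g(x)^\top d+C\bigl(\norm d^2+\norm{h(x)}^2\bigr).
\]
\end{lem}
\begin{proof}
The three factors of $\bar\lambda$ are bounded and Lipschitz. Write
\[
\Phi(x+d)=\Lag(x+d,\bar\lambda(x))+(\bar\lambda(x+d)-\bar\lambda(x))^\top h(x+d).
\]
The function $\Lag(\cdot,\bar\lambda(x))$ has a $C$-Lipschitz gradient, equal to $g(x)$ at $x$, and $\norm{h(x+d)}\le\norm{h(x)}+C\norm d$. This gives the upper bound. The lower bound follows from $\Phi\ge\inf f-C\norm h$ and \ref{A3}.
\end{proof}

\section{The Complexity of Saddle-Point Methods With and Without Derivative Action}

\begin{thm}[Exact value of derivative action]\label{thm:main}
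There is an absolute constant $L_0$ such that, for every $L\ge L_0$, there are $c,C,\eps_0>0$ with the following property. For all $0<\eps\le\eps_0$, $\sigma\ge0$ and $\nu\in[0,\infty]$,
\begin{equation}\label{eq:main}
c\Bigl(\frac1{\eps^2}+\frac{\alpha\sigma^2}{\eps^4}\Bigr)\le Q(\eps,\sigma,\nu)\le C\Bigl(\frac1{\eps^2}+\frac{\alpha\sigma^2}{\eps^4}\Bigr),
\qquad \alpha:=\min\bigl\{\eps^{1/2},\max\{\nu,\eps^2\}\bigr\}.
\end{equation}
The upper bound holds for every $L\ge1$ and is attained by the PID iteration~\eqref{eq:alg}. The lower bound holds for independent noise $w\sim\mathcal N(0,\sigma^2I/m)$.
\end{thm}

Table~\ref{tab} lists the three regimes. We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Error of the derivative signal & Order of $Q(\eps,\sigma,\nu)$ & Order of $\kd/\kp$ in~\eqref{eq:alg}\\
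\midrule
$\nu\le\eps^2$ & $\eps^{-2}+\sigma^2\eps^{-2}$ & $\eps^{-2}$\\
$\eps^2\le\nu\le\eps^{1/2}$ & $\eps^{-2}+\nu\sigma^2\eps^{-4}$ & $\nu^{-1}$\\
$\nu\ge\eps^{1/2}$, or no signal & $\eps^{-2}+\sigma^2\eps^{-7/2}$ & $\eps^{-1/2}$, with a simulated signal\\
\bottomrule
\end{tabular}
\caption{Optimal query complexity and a derivative time that attains it.}\label{tab}
\end{table}

\subsection{A Matrix-Free PID Iteration}
The law~\eqref{eq:pid} is implicit, since $\dot x$ depends on $\lambda$. Instead of solving it at each step, we store its accumulated defect, divided by $\kd$, in a variable $r$. A fast auxiliary loop with state $\zeta$ drives $r$ towards zero. Given $\eps$, a number $\alpha\in[\eps^2,\eps^{1/2}]$ and a small constant $\beta$, set
\[
\eta=\beta^2,\qquad \gamma=\frac\beta{4L},\qquad \kp=\frac1\eps,\qquad \kd=\frac{\eta\kp}\alpha,\qquad B=1+\Bigl\lfloor\frac{\alpha\sigma^2}{\eps^2}\Bigr\rfloor,
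\]
and take any $\ki\ge0$. Let $\Pi$ be the projection onto the ball of radius $L$. The iteration is
\begin{equation}\label{eq:alg}
\begin{aligned}
\lambda_k&=(\zeta_k+r_k)/\beta, & \zeta_{k+1}&=\zeta_k+\gamma r_k,\\
x_{k+1}&=x_k-\eta\bigl(\nabla_x\Lag(x_k,\lambda_k)+u_k\bigr), & \xi_{k+1}&=\Pi(\xi_k+\eta\ki\tilde h_k),\\
r_{k+1}&=r_k+\frac\eta{\kd}\Bigl(\xi_k+\kp\tilde h_k+\kd\frac{\delta_k}\eta-\lambda_k\Bigr).
\end{aligned}
\end{equation}
Here $\tilde h_k$ is the average of $B$ fresh measurements at $x_k$. The gradient error $u_k$ is zero in our query model, and is included for Corollary~\ref{cor:stoch}. We start from $\zeta_0=\xi_0=0$, and $r_0$ is the image under $\Pi$ of the average of $1+\lfloor\sigma^2/\eps^2\rfloor$ measurements at $x_0$.

The vector $\delta_k$ estimates the integral of $J\dot x$ over the step $d_k:=x_{k+1}-x_k$. It is built from any procedure $D(x,v)$ that satisfies, given the past,
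\begin{equation}\label{eq:D}
\norm{\E D(x,v)-J(x)v}\le L\alpha\norm v,\qquad \E\norm{D(x,v)-J(x)v}^2\le3L^2\alpha\norm v^2 .
\end{equation}
Split the segment $[x_k,x_{k+1}]$ into $M_k=\lceil\norm{d_k}/\eps\rceil$ equal pieces, draw a point $x_{k,i}$ uniformly from each piece, and set
\[
\delta_k=\sum_{i=1}^{M_k}D(x_{k,i},d_k/M_k).
\]
With $\delta_k$ replaced by $J(x_k)d_k$, the equation $r_{k+1}=r_k$ is exactly the Euler discretization of the multiplier law in~\eqref{eq:pid}.

\subsection{Convergence Analysis in Nonconvex Settings}\label{sec:upper}

\begin{thm}[Convergence of the PID iteration]\label{thm:upper}
There are $\beta,\eps_0,C>0$, depending only on $L$, with the following property. Assume \ref{A1}--\ref{A3} and~\eqref{eq:D}, let $\eps\le\eps_0$ and $\alpha\in[\eps^2,\eps^{1/2}]$, and suppose that $\E\norm{u_k}^2\le\eps^2$ given the past. Run~\eqref{eq:alg} for $N=\lceil\eps^{-2}\rceil$ steps and draw $K$ uniformly from $\{0,\dots,N-1\}$. With probability at least $3/4$, the point $x_K$ is $C\eps$-stationary, $D$ is called at most $C\eps^{-2}$ times, and $\norm{\lambda_k}\le C$ for all $k<N$.
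\end{thm}
\begin{proof}
A subscript $k$ on $h,J,G,g,\bar\lambda$ denotes evaluation at $x_k$. Until $\beta$ is fixed in Step~4, the constants $C$ are independent of $\beta$, while $C_\beta$ may depend on it. Define
\[
e_k:=\delta_k-(h_{k+1}-h_k),\qquad p_k:=\alpha\tilde h_k+\alpha\eps(\xi_k-\lambda_k)+e_k,
\]
so that
\begin{equation}\label{eq:r}
r_{k+1}=r_k+h_{k+1}-h_k+p_k .
\end{equation}
Let $\tau$ be the first $k$ with $\norm{p_k}>\beta$ or $\norm{u_k}>1/\beta$. For a random sequence $a$, write
\[
\tn a^2:=\E\sum_{k<N}\mathbf 1_{\{k\le\tau\}}\norm{a_k}^2 .
\]
The event $\{k\le\tau\}$ is determined before step $k$, so $\tn u^2\le N\eps^2\le2$. Let $\E_k$ denote expectation given the history up to the computation of $x_{k+1}$, before $\tilde h_k$ and $\delta_k$ are drawn.

\smallskip\noindent\textbf{Step 1: Accuracy of the derivative signal.}
The sum $\sum_iJ(x_{k,i})d_k/M_k$ has mean $h_{k+1}-h_k$. It differs from this mean by at most $L\eps\norm{d_k}$, because each piece has length at most $\eps$. By~\eqref{eq:D}, Minkowski's inequality and $\eps^2\le\alpha$,
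\begin{equation}\label{eq:e}
\norm{\E_ke_k}\le L\alpha\norm{d_k},\qquad \E_k\norm{e_k}^2\le C\alpha\norm{d_k}^2 .
\end{equation}

\noindent\textbf{Step 2: The auxiliary loop.}
Let $a_k=\beta(\lambda_k-\bar\lambda_k)$, $b_k=\zeta_k-\beta\bar\lambda_k$ and $V_k=\norm{a_k}+2\norm{b_k}$. Then
\begin{equation}\label{eq:d}
r_k=a_k-b_k,\qquad d_k=-\beta^2(g_k+u_k)-\beta J_k^\top a_k .
\end{equation}
Write $h_{k+1}-h_k=J_kd_k+q_k$, where $\norm{q_k}\le L\norm{d_k}^2/2$. From~\eqref{eq:r} and $J_kg_k=0$,
\begin{align*}
b_{k+1}&=b_k+\gamma(a_k-b_k)-\beta(\bar\lambda_{k+1}-\bar\lambda_k),\\
a_{k+1}&=(I-\beta G_k)a_k+\gamma(a_k-b_k)-\beta(\bar\lambda_{k+1}-\bar\lambda_k)-\beta^2J_ku_k+q_k+p_k .
\end{align*}
For $\beta\le1/L$ we have $\norm{I-\beta G_k}\le1-4\gamma$. Hence
\[
V_{k+1}\le(1-\gamma/2)V_k+C\bigl(\beta\norm{d_k}+\norm{d_k}^2\bigr)+L\beta^2\norm{u_k}+\norm{p_k}.
\]
Suppose that $k<\tau$ and $V_k\le64L^2$. Then~\eqref{eq:d} gives $\norm{d_k}\le C\beta$, so the second term is at most $C\beta^3(\norm{g_k}+\norm{u_k})+C\beta^2V_k$. For small $\beta$ it follows that
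\begin{equation}\label{eq:V}
V_{k+1}\le(1-\gamma/4)V_k+C\beta^3\norm{g_k}+2L\beta^2\norm{u_k}+\norm{p_k}.
\end{equation}
For small $\beta$, the last three terms sum to at most $4L\beta=64L^2\gamma/4$, and $V_0\le L+C\beta\le64L^2$. By induction, $V_k\le64L^2$ for all $k\le\tau$, and~\eqref{eq:V} holds for all $k<\tau$. In particular $\norm{\lambda_k}\le C_\beta$ for $k\le\tau$.

Young's convolution inequality applied to~\eqref{eq:V} gives $\tn V\le C\beta^2\tn g+C_\beta(1+\tn p)$. By~\eqref{eq:d}, the finite number $X:=\tn r+\tn d$ therefore satisfies
\begin{equation}\label{eq:X}
X\le C\beta^2\tn g+C_\beta(1+\tn p).
\end{equation}

\noindent\textbf{Step 3: The measurement loop.}
Let $v_k=h_k-r_k$. Then $\E\norm{v_0}^2\le\eps^2\le\alpha$, and $v_{k+1}=v_k-p_k$ by~\eqref{eq:r}. Decompose
\[
p_k=\alpha v_k+\alpha\mu_k+\omega_k,\qquad \mu_k:=r_k+\eps(\xi_k-\lambda_k)+\alpha^{-1}\E_ke_k,\qquad \E_k\omega_k=0 .
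\]
By~\eqref{eq:e} and $\sigma^2/B\le\eps^2/\alpha$, for $k\le\tau$ we have
\[
\norm{\mu_k}\le\norm{r_k}+L\norm{d_k}+C_\beta\eps,\qquad \E_k\norm{\omega_k}^2\le C\alpha(\eps^2+\norm{d_k}^2).
\]
Convexity of the squared norm yields
\[
\E_k\norm{v_{k+1}}^2\le(1-\alpha)\norm{v_k}^2+\alpha\norm{\mu_k}^2+\E_k\norm{\omega_k}^2 .
\]
Multiply by the indicator of $\{k\le\tau\}$, which is nonincreasing in $k$, take expectations and sum. This gives $\alpha\tn v^2\le\alpha+\alpha\tn\mu^2+\tn\omega^2$. Consequently
\begin{equation}\label{eq:vp}
\tn v\le CX+C_\beta,\qquad \tn p\le\sqrt\alpha\,(CX+C_\beta).
\end{equation}
Since $\alpha\le\eps_0^{1/2}$, we can insert the second bound into~\eqref{eq:X} and absorb the term in $X$, provided that $\eps_0$ is small in terms of $L$ and $\beta$. With $h=r+v$ we obtain
\begin{equation}\label{eq:Xh}
X+\tn h\le C\beta^2\tn g+C_\beta .
\end{equation}

\noindent\textbf{Step 4: Descent.}
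By~\eqref{eq:d}, $g_k^\top d_k\le-\frac12\beta^2\norm{g_k}^2+\frac12\beta^2\norm{u_k}^2$. Sum the upper bound of Lemma~\ref{lem:merit} over $k\le\min\{\tau,N-1\}$, and apply the lower bound to the last step. Using~\eqref{eq:Xh},
\[
\beta^2\tn g^2\le C\bigl(1+\tn d^2+\tn h^2\bigr)\le C\beta^4\tn g^2+C_\beta .
\]
Fix $\beta\le1/10$ so that $C\beta^2\le1/2$ here and the conditions of Step~2 hold. Then $\tn g+\tn h+\tn d\le C$, and $\tn p^2\le C\alpha$ by~\eqref{eq:vp}. For small $\eps_0$,
\[
\Pr(\tau<N)\le\beta^{-2}\tn p^2+\beta^2\tn u^2\le C\alpha+2\beta^2\le1/12 .
\]
Moreover,
\[
\E\bigl[\mathbf 1_{\{\tau\ge N\}}(\norm{g_K}^2+\norm{h_K}^2)\bigr]\le\frac CN\le C\eps^2,\qquad
\E\Bigl[\mathbf 1_{\{\tau\ge N\}}\sum_{k<N}M_k\Bigr]\le N+\frac{\sqrt N\tn d}\eps\le\frac C{\eps^2}.
\]
Two applications of Markov's inequality, each with failure probability $1/12$, complete the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
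Take $\alpha$ as in~\eqref{eq:main}. If $\nu\le\eps^{1/2}$, then $\nu\le\alpha$ and $D(x,v)=\hat J(x)v$ satisfies~\eqref{eq:D}. Otherwise $\alpha=\eps^{1/2}$, and we simulate the signal by a difference over a baseline of length $\alpha$:
\[
D(x,v)=\frac{\norm v}\alpha\Bigl(\tilde h\bigl(x+\alpha v/\norm v\bigr)-\tilde h(x)\Bigr).
\]
Each $\tilde h$ here averages $B$ fresh measurements. The bias is at most $L\alpha\norm v/2$, and the variance is at most
\[
2\norm v^2\sigma^2/(\alpha^2B)\le2\norm v^2\eps^2/\alpha^3=2\alpha\norm v^2 .
\]
So~\eqref{eq:D} holds again. In both cases, on the event of Theorem~\ref{thm:upper}, the number of queries is at most
\[
1+\sigma^2\eps^{-2}+CB\eps^{-2}\le C(\eps^{-2}+\alpha\sigma^2\eps^{-4}).
\]
We stop the algorithm if it would exceed this budget. Replacing $\eps$ by $\eps/C$ does not increase $\alpha$ and gives the claim.
\end{proof}

\begin{cor}[Noisy derivatives]\label{cor:stoch}
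Suppose that $\nabla_x\Lag(x,\lambda)$ and $J(x)v$ are available only through independent unbiased samples, with variances at most $\sigma_1^2(1+\norm\lambda^2)$ and $\sigma_1^2\norm v^2$. Under \ref{A1}--\ref{A3}, an $\eps$-stationary point is found with probability at least $3/4$ from $O((1+\sigma^2)\eps^{-2})$ constraint measurements and $O(\eps^{-2}+\sigma_1^2\eps^{-4})$ derivative samples.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\alpha=\eps^2$. Average $1+\lfloor\sigma_1^2(1+\norm{\lambda_k}^2)/\eps^2\rfloor$ samples for each gradient and $1+\lfloor\sigma_1^2/\eps^2\rfloor$ samples for each call of $D$. Then rescale $\eps$.
\end{proof}

\subsection{A Lower Bound for All Algorithms}\label{sec:lower}
Fix a smooth even function $\psi\colon\R\to[0,1]$ with $\psi(s)=0$ for $|s|\le1/2$ and $\psi(s)=1$ for $|s|\ge1$. Define
\[
\chi(s)=\int_0^s\psi,\qquad \kappa(r)=4\chi(r/4),\qquad \rho(y)=\bigl(\norm y-\kappa(\norm y)\bigr)\frac y{\norm y},\qquad \rho(0)=0 .
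\]
The map $\rho$ is the identity for $\norm y\le2$. It satisfies $2\le\norm{\rho(y)}\le4$ for $\norm y\ge2$, and it is constant along rays for $\norm y\ge4$.

The instance has $T$ links of length $\ell$. Its variable is $x=(z,y)$, where $z=(z_1,\dots,z_T)$ and $z_j,y\in\R^m$. It depends on unit vectors $\phi_1,\dots,\phi_T\in\R^m$ and on a matrix $\Theta=[\theta_0,\dots,\theta_{T-1}]\in\R^{m\times T}$. Put
\[
s_j=\ell\,\phi_j^\top\rho(z_j/\ell),\qquad t_j=\theta_j^\top\rho(y),\qquad
\pi_0=1,\qquad \pi_j=\psi(s_j/\ell),\qquad c_j=\pi_j\Bigl(1-\psi\Bigl(\sum_{i>j}\pi_i^2\Bigr)\Bigr).
\]
The objective and the constraint are
\begin{equation}\label{eq:hard}
\begin{aligned}
F(z,y)&=\sum_{j=1}^T\Bigl(\ell\kappa(\norm{z_j}/\ell)-\chi(s_j)-\psi(2t_{j-1})\tanh s_j\Bigr),\\
H(z,y)&=y-\Gamma(z),\qquad \Gamma(z)=\sum_{j=0}^{T-1}c_j\theta_j .
\end{aligned}
\end{equation}
Moving $z_j$ a distance $\ell$ along $\phi_j$ moves the feasible value of $y$ to $\theta_j$. The objective discloses the next direction $\phi_{j+1}$ only when $y$ is correlated with $\theta_j$. Thus the vectors $\theta_j$ must be estimated one after another.

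Call $\Theta$ \emph{regular} if its $T$ singular values lie in $[0.9,1.1]$. For regular $\Theta$ and $\ell\ge\ell_0$, Lemma~\ref{lem:hard} in the Appendix bounds the derivatives of $F$ and $\Gamma$. It also shows that no point with $|s_T|<1/2$ is $\frac1{20}$-stationary.

\begin{lem}[Sequential estimation]\label{lem:info}
Let the $\phi_j$ be uniform on the unit sphere and let $\theta_j\sim\mathcal N(0,I/m)$, all independent. Let the noise be $\mathcal N(0,\bar\sigma^2I/m)$, and let $q$ be an integer with $1\le q\le\bar\sigma^2/400$. For any randomized algorithm, the first $Tq$ saddle queries to $(F,H)$ all satisfy $|s_T|<1/2$ with probability tending to $1$ as $m\to\infty$. The convergence is uniform over algorithms.
\end{lem}
\begin{proof}
Divide the queries into stages $j=0,\dots,T-1$ of $q$ queries each. Call a point \emph{$j$-blind} if
\[
|s_i|<1/2\ \text{ for all }i>j,\qquad |t_i|<1/4\ \text{ for all }i\ge j .
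\]
Let $(F^j,H^j)$ be obtained from~\eqref{eq:hard} by replacing $\chi(s_i)$, $\pi_i$ and $\psi(2t_{i-1})$ with zero for all $i>j$. Near a $j$-blind point, $(F,H)=(F^j,H^j)$. The function $F^j$ depends only on $\phi_1,\dots,\phi_j$ and $\theta_0,\dots,\theta_{j-1}$. The same is true of $H^j$, apart from the single term $-\pi_j\theta_j$.

Consider the auxiliary run in which the queries of stage $j$ are answered from $(F^j,H^j)$. Give the true run the same noise and random seed. If, for each $j$, every query of stage $j$ of the auxiliary run is $j$-blind, then the two runs coincide by induction, and $|s_T|<1/2$ throughout. It remains to bound the probability that this fails in the auxiliary run.

For $i>j$, the queries of stage $j$ are independent of $\phi_i$ and $\theta_i$. Since $\norm\rho\le4$, each of them has $\E s_i^2\le16\ell^2/m$ and $\E t_i^2\le16/m$.

It remains to control $t_j$ during stage $j$. Generate the noise of the $k$th query of that stage as
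\[
w_k=-\pi_jw_k'+(1-\pi_j^2)^{1/2}w_k'',
\]
where $\pi_j$ is evaluated at the query and $w_k',w_k''$ are fresh independent copies of the noise. Given the instance and the past, $w_k$ has the required law. The measurement then involves $\theta_j$ only through $\theta_j+w_k'$. The gradient of the Lagrangian involves $\theta_j$ only through the scalar $\theta_j^\top\lambda_k$.

Let $\mathcal H$ be the $\sigma$-algebra generated by the seed, the noise of earlier stages, all $\phi_i$, all $\theta_i$ with $i\ne j$, and the vectors $\theta_j+w_k'$ and $w_k''$ for $k\le q$. Gaussian conditioning gives $\theta_j=\hat\theta+\theta^\perp$, where
\[
\hat\theta=\E[\theta_j\mid\mathcal H]\sim\mathcal N(0,aI/m),\qquad \theta^\perp\sim\mathcal N(0,(1-a)I/m),\qquad a=\frac q{q+\bar\sigma^2}\le\frac1{400},
\]
and $\theta^\perp$ is independent of $\mathcal H$.

Apply Gram--Schmidt to the vectors $\rho(y_1),\lambda_1,\dots,\rho(y_q),\lambda_q$ of the stage, skipping dependent ones. Each new direction is determined by $\mathcal H$ and by the coordinates of $\theta^\perp$ along the earlier directions. Hence each new coordinate is conditionally $\mathcal N(0,(1-a)/m)$. The projection $P$ onto the span of these vectors therefore satisfies $\E\norm{P\theta^\perp}^2\le2q/m$. Every query of the stage obeys
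\[
|t_j|\le4\norm{\hat\theta}+4\norm{P\theta^\perp}.
\]
As $m\to\infty$, the right side tends in probability to $4\sqrt a\le1/5<1/4$. A union bound over the stages, queries and indices finishes the proof. None of the estimates depends on the algorithm.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We treat the output of the algorithm as one more query and prove three bounds.

\smallskip\noindent\textbf{Step 1: The term $\alpha\sigma^2\eps^{-4}$ for $\nu\ge\eps^2$.}
Let $C_1\ge1$ be the constant of Lemma~\ref{lem:hard}(ii), and set
\[
\varsigma=20\eps,\qquad \ell=C_1/\alpha,\qquad T=\lfloor\alpha/\eps^2\rfloor,\qquad f(x)=\varsigma^2F(x/\varsigma),\qquad h(x)=\varsigma H(x/\varsigma).
\]
Then $T\ge1$, and $\ell\ge\ell_0$ if $\eps_0$ is small. For regular $\Theta$, Lemma~\ref{lem:hard} gives, with absolute constants,
\[
\norm{\nabla^2f}\le C,\qquad \norm{\nabla f}\le C\eps\sqrt T\le C,\qquad f(0)-\inf f\le C\eps^2\ell T\le C,\qquad \norm{h(0)}\le C,
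\]
\[
\norm{J-[\,0\ \ I\,]}\le\alpha,\qquad I\preceq G\preceq2I,\qquad \operatorname{Lip}(J)\le C\alpha^2/\eps\le C .
\]
The last inequality is where $\alpha\le\eps^{1/2}$ is used. Thus \ref{A1}--\ref{A3} hold with an absolute $L_0$. Since $\alpha\le\nu$, the model $\hat J=[\,0\ \ I\,]$ is admissible, and its answers carry no information.

A point $x$ is $\eps$-stationary for $(f,h)$ exactly when $x/\varsigma$ is $\frac1{20}$-stationary for $(F,H)$. A saddle query to $(f,h)$ is equivalent to one to $(F,H)$ with $\bar\sigma=\sigma/\varsigma$. Let $q=\lfloor\bar\sigma^2/400\rfloor$ and suppose $q\ge1$. Since $\Theta^\top\Theta\to I$ in probability, $\Theta$ is regular with probability tending to $1$. By Lemmas~\ref{lem:info} and~\ref{lem:hard}(iii), an algorithm with fewer than $Tq$ queries has success probability tending to $0$, averaged over the regular instances. Hence
\[
Q\ge Tq\ge c\,\alpha\sigma^2\eps^{-4}.
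\]
If $q=0$, then $\alpha\sigma^2\eps^{-4}\le C\eps^{-2}$ and Step~3 applies.

\smallskip\noindent\textbf{Step 2: The term $\alpha\sigma^2\eps^{-4}$ for $\nu<\eps^2$.}
Here $\alpha=\eps^2$, and we may assume $\sigma>0$. Take $n=m=1$, $f=0$, $h(x)=x\pm2\eps$ and $\hat J=1$. The two problems have disjoint sets of $\eps$-stationary points. After $Q$ queries, the Kullback--Leibler divergence between the laws of the two transcripts is at most $8Q\eps^2/\sigma^2$. Success on both problems requires total variation distance at least $1/2$. Pinsker's inequality gives $Q\ge\sigma^2/(16\eps^2)$.

\smallskip\noindent\textbf{Step 3: The term $\eps^{-2}$.}
This is the bound of~\cite{CDHS}, which we verify for our class with bounded gradients. Take $\ell=\ell_0$, $T=\lfloor\eps^{-2}\rfloor$, random $\phi_j$ as before, and a fixed $\Theta$ with orthonormal columns. Minimize $\bar F(z)=F(z,\Gamma(z))$, with the sole constraint that one extra variable vanishes, and let $\hat J=J$. After the scaling of Step~1, Lemma~\ref{lem:hard}(i)--(ii) gives \ref{A1}--\ref{A3}. Part (iii), with the multiplier $-\nabla_yF$, gives $\norm{\nabla\bar F}>1/20$ whenever $|s_T|<1/2$.

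On the graph of $\Gamma$, $c_i=0$ implies $t_i=0$. So, near any point with $|s_i|<1/2$ for all $i\ge j$, the function $\bar F$ agrees with a truncation that depends only on $\phi_1,\dots,\phi_j$. Answer the $j$th query from this truncation. That query is then independent of $\phi_j,\dots,\phi_T$, so $\E s_i^2\le16\ell_0^2/m$ for $i\ge j$. The coupling argument of Lemma~\ref{lem:info} gives $Q\ge T$.
\end{proof}

\begin{rem}[Stronger queries and smoother constraints]
The lower bound is unchanged if a saddle query also returns $f(x)$ and all higher $x$-derivatives of $\Lag$. These too involve $\theta_j$ only through $\theta_j^\top\lambda$.

Extra smoothness of $h$ does not close the gap either. Take $\alpha=\eps^{p/(p+1)}$ in Step~1, for an integer $p\ge1$. By Lemma~\ref{lem:hard}(ii), the derivatives of $h$ of orders $1$ to $p+1$ are bounded by a constant depending only on $p$. For fixed $\sigma>0$ and small $\eps$, algorithms without derivative queries then still need $\Omega(\eps^{-3-1/(p+1)})$ queries.
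\end{rem}

\section{Examples}
\subsection{The Forward Euler Scheme}
The simulations in~\cite{CHBL} use the Euler discretization of~\eqref{eq:spf}. Its primal step is equivalent to
\begin{equation}\label{eq:euler}
x_{k+1}=x_k-\eta\nabla_x\Lag(x_k,\lambda_k),\qquad (I+\kd G_k)\lambda_k=\xi_k+\kp\tilde h_k-\kd J_k\nabla f(x_k).
\end{equation}
This scheme does not correct for the curvature of $h$ along a step. Even so, for fixed $\sigma>0$ its worst-case complexity is of lower order than that of any algorithm without derivative queries.

\begin{prop}[Complexity of the Euler scheme]
Assume \ref{A1}--\ref{A3} and $\nu=0$, and let $\eps$ be small. In~\eqref{eq:euler}, take $\eta=\eps^{1/2}$, $\kp=\eps^{-1}$ and $\kd=\eps^{-5/2}$. Let $\tilde h_k$ average $1+\lfloor\sigma^2\rfloor$ measurements, and update $\xi_k$ as in~\eqref{eq:alg}. Let $N=\lceil\eps^{-5/2}\rceil$ and let $K$ be a uniformly random integer in $[N/2,N)$. Then $x_K$ is $C\eps$-stationary with probability at least $3/4$. This remains true with inexact linear solves, at a total cost of $O((\sigma^2+\log(1/\eps))\eps^{-5/2})$ queries.
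\end{prop}
\begin{proof}
Put $\alpha=\eta\kp/\kd=\eps^2$. The linear system reads $(I+\kd G_k)(\lambda_k-\bar\lambda_k)=\xi_k-\bar\lambda_k+\kp\tilde h_k$. Since $\kd(I+\kd G_k)^{-1}=G_k^{-1}+O(1/\kd)$,
\begin{equation}\label{eq:eulerstep}
d_k=-\eta g_k-\alpha J_k^\top G_k^{-1}\tilde h_k+O\bigl(\alpha\eps(1+\norm{\tilde h_k})\bigr).
\end{equation}
This still holds if $\lambda_k$ has an error of at most $\eps^{5/2}(1+\norm{\tilde h_k})$. The system has condition number at most $L^2$, and its solution has norm $O(1+\norm{\tilde h_k})$. Richardson iteration thus reaches that accuracy with $O(\log(1/\eps))$ queries.

Let $\tau$ be the first $k$ with $\norm{h_k}>2L$, and let $w_k=\tilde h_k-h_k$, whose variance is at most $1$. Here $\E_k$ conditions on the history before $\tilde h_k$. For $k<\tau$, \eqref{eq:eulerstep} and \ref{A1} give
\begin{gather*}
h_{k+1}=(1-\alpha)h_k-\alpha w_k+q_k,\qquad \E_k\norm{q_k}\le C(\alpha\eps+\eta^2\norm{g_k}^2),\\
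\E_kf(x_{k+1})\le f(x_k)-\tfrac\eta2\norm{g_k}^2+C\alpha(\norm{h_k}+\eps).
\end{gather*}
For $k\ge\tau$, redefine $w_k,q_k,g_k$ as zero and continue $h_k$ by the first recursion. Then
\begin{equation}\label{eq:eulerh}
\E\norm{h_k}\le L(1-\alpha)^k+\eps+\sum_{j<k}(1-\alpha)^{k-1-j}\E\norm{q_j}.
\end{equation}
Let $R=\sum_{k<N}\E\norm{q_k}$ and $S=\eta\sum_{k<N}\E\norm{g_k}^2$. As $N\alpha\eps\le2\sqrt\eps$, we have $R\le C\sqrt\eps(1+S)$. The descent inequality and~\eqref{eq:eulerh} give $S\le C(1+R)$. Hence $S\le C$ and $R\le C\sqrt\eps$, and
\[
\E\norm{g_K}^2\le\frac C{\eta N}\le C\eps^2,\qquad \E\norm{h_K}\le Le^{-\alpha N/2}+\eps+\frac{CR}{\alpha N}\le C\eps .
\]
Summation by parts gives, for $k\le N$,
\[
\norm{h_k}\le L+2\alpha\max_{i\le N}\Bigl\|\sum_{j<i}w_j\Bigr\|+\sum_{j<N}\norm{q_j}.
\]
By the inequalities of Doob and Markov, $\Pr(\tau\le N)\le C(\alpha\sqrt N+R)\le C\sqrt\eps$. A last application of Markov's inequality proves the claim.
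\end{proof}

\subsection{Bilevel Optimization}
Consider minimizing $f(z,y)$ subject to $y$ minimizing a strongly convex cost $U(z,\cdot)$. As in~\cite{CHBL}, take $h=\nabla_yU$ and let its values be noisy. If $\nabla_yU$ has a bounded and Lipschitz Jacobian, strong convexity gives \ref{A2}. A saddle query supplies $\nabla f$, the noisy lower-level gradient, and the products $\nabla^2_{yy}U\,\lambda$ and $\nabla^2_{zy}U\,\lambda$ used in implicit differentiation. A derivative query adds the transposed product $\nabla^2_{yz}U\,\dot z$.

The hard instance~\eqref{eq:hard} has this form, with $U=\frac12\norm{y-\Gamma(z)}^2$, and so do the instances of Steps~2 and~3. Theorem~\ref{thm:main} therefore holds verbatim for the bilevel problems satisfying \ref{A1}--\ref{A3}, even when $\nabla^2_{yy}U=I$. For fixed $\sigma>0$, the transposed product lowers their optimal complexity from $\eps^{-7/2}$ to $\eps^{-2}$.

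\section{Discussion and Conclusion}
We determined the complexity of smooth, uniformly regular, equality-constrained optimization with noisy constraint values, and showed that a PID law on the multipliers attains it. With an accurate derivative signal, old measurements remain useful as the iterate moves, and the statistical cost $\sigma^2/\eps^2$ is paid once. With relative error $\nu\in[\eps^2,\eps^{1/2}]$, they lose their value after a distance $\eps/\nu$. With no signal, they do so after a distance $\sqrt\eps$. In the worst case the iterate travels a distance of order $1/\eps$, which accounts for the three regimes of Table~\ref{tab}.

The lower bound is dimension-free and uses a number of constraints polynomial in $1/\eps$ and $\sigma$. Some such growth is necessary, because $m+1$ saddle queries determine $J(x)$. The guarantees concern first-order stationarity, and we have not optimized the dependence on $L$. Integral action plays no role in the upper bound: derivative action makes a proportional gain of order $1/\eps$ compatible with a constant step size.

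It remains to determine (i) the exact dependence on $m$ and on the conditioning of $J$, (ii) whether the exponent $5/2$ is sharp for the Euler scheme, and (iii) the corresponding complexity for inequality constraints and for Jacobians that lose rank.

\appendix
\section{Appendix}
We verify the deterministic properties of the instance~\eqref{eq:hard}. Here $C$ and $\ell_0$ are absolute constants, $C_k\ge1$ depends only on $k$, and $\mathrm D^k$ denotes the $k$th derivative.

\begin{lem}[Properties of the hard instance]\label{lem:hard}
There is $\ell_0\ge2$ such that the following hold for all $\ell\ge\ell_0$, $T\ge1$, unit vectors $\phi_j$ and regular $\Theta$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $F(0)-\inf F\le5\ell T$, $\norm{\nabla F}\le C\sqrt T$, $\norm{\nabla_yF}\le C$ and $\norm{\nabla^2F}\le C$.
\item $\norm{\mathrm D^k\Gamma}\le C_k\ell^{-k}$ for every $k\ge0$.
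\item No point with $|s_T|<1/2$ is $\frac1{20}$-stationary for $(F,H)$.
\end{enumerate}
\end{lem}
\begin{proof}
The derivatives of each positive order of $\rho$ and of $\kappa(\norm\cdot)$ are bounded independently of $m$. Indeed, by polarization it suffices to bound derivatives along lines, and rotational symmetry reduces this to dimension two.

\smallskip\noindent\textbf{Step 1: Bounds on the objective.}
We have $F(0)=0$, $\kappa\ge0$ and $|\chi(s_j)|\le|s_j|\le4\ell$, which gives the first bound. Let
\[
W(s,t)=\sum_{j=1}^T\bigl(\chi(s_j)+\psi(2t_{j-1})\tanh s_j\bigr).
\]
Its summands depend on disjoint pairs of variables, so $\norm{\nabla^2W}\le C$ and $|\partial_{s_j}W|\le2$. Since $|\psi'(2t)|\le C|t|$ and $\norm t\le4\norm\Theta$, also $\norm{\nabla_tW}\le C$. Each $s_j$ depends only on the block $z_j$ and has bounded first and second derivatives. The map $y\mapsto t=\Theta^\top\rho(y)$ has bounded first and second derivatives as well. The chain rule gives the other bounds in (i).

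\smallskip\noindent\textbf{Step 2: Bounds on the constraint.}
Let $z/\ell$ move along a line at unit speed. Let $v_j$ be the speed of its $j$th block and $v_0=0$, so that $\sum_jv_j^2=1$. The derivatives along the line satisfy $|\pi_j^{(k)}|\le C_kv_j$ for $k\ge1$.

Put $S_j=\sum_{i>j}\pi_i^2$. At a point where $S_j\ge1$, the function $c_j$ and all its derivatives vanish. The indices with $S_j<1$ form a final segment $\mathcal I$, and $\sum_{j\in\mathcal I}\pi_j^2\le2$. For $j\in\mathcal I$, the Leibniz rule and the Cauchy--Schwarz inequality give $|S_j^{(k)}|\le C_k$, and hence $|c_j^{(k)}|\le C_k(\pi_j+v_j)$. Thus $\norm{c^{(k)}}\le C_k$. Since $\Gamma=\Theta c$, polarization proves (ii).

\smallskip\noindent\textbf{Step 3: A lower bound on each block of the gradient.}
Let $W_j:=\partial_{s_j}W=\psi(s_j)+\psi(2t_{j-1})\sech^2s_j\ge0$. We claim that
\begin{equation}\label{eq:block}
|s_j|\le\ell\quad\Longrightarrow\quad\norm{\nabla_{z_j}F}\ge\min\{1,\,0.4\,W_j\}.
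\end{equation}
Put $r=\norm{z_j}/\ell$. If $r\le2$, then $\nabla_{z_j}F=-W_j\phi_j$. Otherwise let $e=z_j/\norm{z_j}$, so that
\[
\nabla_{z_j}F=\kappa'(r)e-W_j\Bigl(\frac{r-\kappa(r)}r(I-ee^\top)+(1-\kappa'(r))ee^\top\Bigr)\phi_j .
\]
If $r\ge4$, the component along $e$ equals $1$. If $2<r<4$, then $r-\kappa(r)\ge2$, and $|s_j|\le\ell$ forces $|e^\top\phi_j|\le1/2$. The component orthogonal to $e$ then has norm at least $W_j\sqrt3/4$. This proves~\eqref{eq:block}.

\smallskip\noindent\textbf{Step 4: Absence of stationary points.}
Suppose that $|s_T|<1/2$ and that $(z,y)$ is $\frac1{20}$-stationary. Then $\norm H\le1/20$, and for some $\lambda$,
\[
\norm{\nabla_yF+\lambda}\le\tfrac1{20},\qquad \norm{\nabla_zF-(\mathrm D\Gamma)^\top\lambda}\le\tfrac1{20}.
\]
By (i), $\norm\lambda\le C$. By (ii), $\norm{\nabla_zF}\le1/20+C/\ell\le1/10$ if $\ell_0$ is large. So~\eqref{eq:block} gives
\begin{equation}\label{eq:small}
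W_j\le1/4\quad\text{whenever }|s_j|\le\ell .
\end{equation}
Since $W_j\ge1$ for $|s_j|\ge1$, each $j\ge1$ has either $|s_j|<1$ and $\pi_j=0$, or $|s_j|>\ell$ and $\pi_j=1$.

Let $i\ge0$ be the largest index with $\pi_i=1$. Then $i<T$, $c_i=1$, and all other $c_j$ vanish. Hence $y=\theta_i+H$ and $\norm y\le2$, so $\rho(y)=y$ and
\[
t_i=\theta_i^\top y\ge0.81-1.1/20>1/2 .
\]
Thus $\psi(2t_i)=1$. As $|s_{i+1}|<1$, we get $W_{i+1}\ge\sech^21>0.4$, which contradicts~\eqref{eq:small}.
\end{proof}
\end{document}
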